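\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathcal{N}_\Omega}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf On the Geometry and Unconditional Exponential Stability\\ of Globally Projected Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines all constant matrices $B,K$ for which the dynamics $\dot z=B\{P_\Omega[z-KF(z)]-z\}$ solves every strongly monotone Lipschitz variational inequality on a convex set $\Omega$ with nonempty interior. The condition is that $BK$ be symmetric positive definite and that $K$ and $B^T$ preserve the normal cones of $\Omega$. Stability is then global and exponential, with no restriction on step sizes or time constants, and the rate does not depend on the Lipschitz constant of $F$. In each of these geometries, including the Euclidean one, the projected primal-dual dynamics of a smooth strongly convex program with independent linear inequality constraints is globally exponentially stable. The same analysis proves the conjecture that Lyapunov diagonal stability implies global stability of linear-threshold networks with unequal time constants. For diagonally semistable networks it gives a necessary and sufficient condition.
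\end{abstract}

\section{INTRODUCTION}
Primal-dual dynamics solves a constrained optimization problem by moving toward a saddle point of its Lagrangian \cite{ahu}. With inequality constraints the multipliers must be kept non-negative. The classical remedy makes the vector field discontinuous, and its asymptotic stability is established in \cite{feijer,cherukuri}. Exponential stability has been obtained by augmenting or transforming the Lagrangian \cite{quli,dhingra,you}. A further option is the globally projected dynamics $\dot z=\beta\{P_\Omega[z-\alpha F(z)]-z\}$ of \cite{friesz}, which is Lipschitz and leaves the Lagrangian unchanged.

Bansode et al.\ \cite{bansode} take this last route. They find only Lyapunov stability in the Euclidean geometry, and they pass to a natural gradient on a fiber bundle in order to obtain an exponential rate. Their work raises a basic question: which changes of geometry are compatible with the projection? A matrix can act inside the projection or outside it, so the general form is
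\begin{equation}
\dot z=B\{P_\Omega[z-KF(z)]-z\}. \label{gpd}
\end{equation}
For scalar gains and strongly monotone $F$, exponential stability is known for small $\alpha$ \cite{gao}, and the regularized gap function decreases along feasible trajectories for every $\alpha$ \cite{fukushima,xlw}.

For matrix gains, the diagonal case on a box already contains an open problem. Up to a scaling of the state, \eqref{gpd} then includes the linear-threshold network
\begin{equation}
\dot x=-Dx+[Wx+u]_0^1, \label{ltn}
\end{equation}
where $D$ is positive diagonal. It has been conjectured that \eqref{ltn} is globally asymptotically stable whenever $W-D$ is Lyapunov diagonally stable \cite{betteti,retnaraj}. If $D$ is a multiple of the identity, then $Wx+u$ obeys a Hopfield equation, to which \cite{forti} applies. For general $D$, stability has been proved for the fast and slow limits of a family containing \eqref{ltn} \cite{retnaraj}; see also \cite{certificates}. We know of no earlier proof for the network itself. A related conjecture of Nozari and Cort\'es \cite{nozari}, that total Hurwitz stability suffices, was recently disproved \cite{counter}.

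This paper answers the question for constant matrices. Theorem \ref{main} characterizes the pairs $(B,K)$ that work for every strongly monotone $F$, and gives a rate that is optimal within a factor of two. Theorem \ref{pd} shows that primal-dual dynamics, which is only monotone, is globally exponentially stable in all these geometries. In particular the Euclidean dynamics of \cite{bansode} needs no modification, whatever the values of $\alpha$ and $\beta$. Theorem \ref{net} proves the diagonal stability conjecture, with an exponential rate and for all nondecreasing $1$-Lipschitz activations. It also shows that the Nozari--Cort\'es conjecture is true for diagonally semistable networks.

These results cannot be reached by finding a metric in which the flow contracts, because there need not be one (Section \ref{ex}). We use instead an energy built on the velocity. It descends from the gap function of \cite{fukushima} and from the passivity analysis of population games \cite{hofbauer,fox}. We evaluate it on a filtered copy of the trajectory that starts at the equilibrium, a device related to the multipliers of \cite{zames}. This handles infeasible initial points and makes all bounds proportional to the initial error.

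\subsection*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{v}_R^2=v^TRv$. The Euclidean projection on a closed convex set $\Omega$ is $P_\Omega$, and $\NC(z)$ is the normal cone at $z$. The map $[\cdot]_0^1$ clips each entry to $[0,1]$. An equilibrium $z^*$ is globally exponentially stable (GES) with rate $\rho>0$ if $\norm{z(t)-z^*}\le Ce^{-\rho t}\norm{z(0)-z^*}$ for one constant $C$ and all initial points, feasible or not. A matrix is totally Hurwitz if all its principal submatrices are Hurwitz. Standard facts (F1)--(F6) are stated in the Appendix.

\section{Problem Formulation}
Let $\Omega\subseteq\R^N$ be closed and convex with nonempty interior, and let $F:\R^N\to\R^N$ be $\ell$-Lipschitz. The variational inequality is
\begin{equation}
0\in F(z^*)+\NC(z^*). \label{vi}
\end{equation}
The motivating instance is the program
\begin{equation}
\mathrm{minimize}\ f(x)\quad \mathrm{subject~to}\ Ax\le b, \label{cvx}
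\end{equation}
with $A\in\R^{m\times n}$, for which we use the following assumptions.
\begin{assumption}\label{a1}
Problem \eqref{cvx} is feasible, and $f$ is $\mu$-strongly convex with a Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a2}
The rows of $A$ are linearly independent.
\end{assumption}
The saddle points $z=(x,\lambda)$ of the Lagrangian of \eqref{cvx} are the solutions of \eqref{vi} with
\begin{equation}
F(z)=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix},\quad \Omega=\R^n\times\R^m_{\ge0}. \label{kkt}
\end{equation}

Nothing is lost by using the Euclidean projection in \eqref{gpd}. Any other constant metric becomes Euclidean under a substitution $z=T\zeta$, and the transformed map $T^TF(T\zeta)$ is (strongly) monotone if $F$ is.

\begin{definition}
A pair $(B,K)$ of real $N\times N$ matrices is \emph{admissible} for $\Omega$ if $BK$ is symmetric positive definite and
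\[
K\NC(z)=B^T\NC(z)=\NC(z),\quad\forall z\in\Omega .
\]
\end{definition}

All the stable systems in this paper will be brought to one normal form. Split $z$ into blocks $z_j$. Let $h(z)=\sum_jh_j(z_j)$ with each $h_j$ proper, closed and convex. Let $\beta_j>0$, and let $R$ be any symmetric positive definite matrix. The normal form is
\begin{equation}
0\in R\dot z+F(z)+\partial h(y),\quad y_j=z_j+\dot z_j/\beta_j. \label{nf}
\end{equation}
For example, $\dot z_j=\beta_j\{P_{\Omega_j}[z_j-\alpha_jF_j(z)]-z_j\}$ has this form, with $h_j$ the indicator of $\Omega_j$ and $R=\diag(I/(\alpha_j\beta_j))$.

Put $\mathcal B=\diag(\beta_jI)$. Multiplying \eqref{nf} by $\mathcal B$ shows that $y$ is the proximal point of $\sum_j\beta_jh_j$ at $z-(R\mathcal B)^{-1}F(z)$ in the metric $\mathcal BR\mathcal B$. By (F1), \eqref{nf} is therefore an ordinary differential equation $\dot z=\mathcal B(y(z)-z)$ with a global Lipschitz constant that does not depend on $h$. Its equilibria are the zeros of $F+\partial h$.

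\subsection{Stability analysis}
Let $z^*$ be an equilibrium of \eqref{nf}. Move it to the origin, subtract $F(z^*)$ from $F$, and replace $h_j$ by $h_j(z_j^*+\cdot)-h_j(z_j^*)+F_j(z^*)^T(\cdot)$. The dynamics is unchanged, and now
\begin{equation}
z^*=0,\quad F(0)=0,\quad h_j\ge h_j(0)=0. \label{norml}
\end{equation}
Set $\beta=\min_j\beta_j$. In this subsection $c$ denotes constants that depend only on $R$, the $\beta_j$ and $\ell$, unless stated otherwise.

Along a trajectory write $F=F(z(t))$ and
\begin{equation}
\xi=-F-R\dot z\in\partial h(y). \label{xi}
\end{equation}
The functions $\dot z,F,y,\xi$ are locally Lipschitz in $t$, and almost everywhere
\begin{equation}
\norm{\dot z}+\norm{\ddot z}+\norm{F}+\norm{\dot F}+\norm{y}+\norm{\xi}\le c\norm{z}. \label{lip}
\end{equation}
Define vectors $w_j$ and scalars $\eta_j$, all zero at $t=0$, by
\[
\dot w_j=\beta_j(y_j-w_j),\quad \dot\eta_j=\beta_j(h_j(y_j)-\eta_j).
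\]
The difference $r=z-w$ has blocks $r_j=e^{-\beta_jt}z_j(0)$, so
\begin{equation}
\norm{r}+\norm{\dot r}+\norm{\ddot r}\le c\epsilon,\quad \epsilon(t):=e^{-\beta t}\norm{z(0)}. \label{eps}
\end{equation}
Finally, let
\begin{gather*}
a_j=\xi_j^Ty_j-h_j(y_j),\quad \gamma_j=\eta_j+a_j-\xi_j^Tw_j,\\
E=\tfrac12\norm{\dot w}_R^2+\textstyle\sum_j\beta_j\gamma_j .
\end{gather*}

\begin{lemma}\label{ident}
The functions $a_j,\eta_j,\gamma_j$ are non-negative and locally Lipschitz, and $E(0)\le c\norm{z(0)}^2$. Almost everywhere,
\begin{align}
\dot E&=-\textstyle\sum_j\beta_j^2\gamma_j-(\dot F+R\ddot r)^T\dot w, \label{id1}\\
\tfrac{d}{dt}\tfrac12\norm{w}_R^2&=\textstyle\sum_j(\gamma_j-\eta_j-a_j)-(F+R\dot r)^Tw. \label{id2}
\end{align}
\end{lemma}
\begin{proof}
Since $\xi_j\in\partial h_j(y_j)$,
\begin{equation}
h_j(v)+a_j(t)-\xi_j(t)^Tv\ge0,\quad\forall v, \label{fy}
\end{equation}
with equality at $v=y_j(t)$. Taking $v=0$ gives $a_j\ge0$. It also follows that $a_j(t)-a_j(s)$ lies between $(\xi_j(t)-\xi_j(s))^Ty_j(s)$ and $(\xi_j(t)-\xi_j(s))^Ty_j(t)$. Hence $a_j$ and $h_j(y_j)$ are locally Lipschitz, and $\dot a_j=\dot\xi_j^Ty_j$ almost everywhere.

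By variation of constants, $(w_j(t),\eta_j(t))$ is a weighted average of $(0,h_j(0))$ and of the points $(y_j(s),h_j(y_j(s)))$, $0\le s\le t$. So $\eta_j\ge0$, and averaging \eqref{fy} gives $\gamma_j\ge0$. At $t=0$ we have $\dot w=\mathcal By$ and $\gamma_j=a_j\le\xi_j^Ty_j$, so \eqref{lip} bounds $E(0)$.

Differentiating $\gamma_j$ yields
\begin{align*}
\dot\gamma_j&=\beta_j\big(h_j(y_j)-\eta_j-\xi_j^T(y_j-w_j)\big)+\dot\xi_j^T(y_j-w_j)\\
&=-\beta_j\gamma_j+\dot\xi_j^T\dot w_j/\beta_j .
\end{align*}
Thus $\dot E=-\sum_j\beta_j^2\gamma_j+(R\ddot w+\dot\xi)^T\dot w$. By \eqref{xi}, $R\ddot w+\dot\xi=-\dot F-R\ddot r$, which proves \eqref{id1}. For \eqref{id2}, use $R\dot w=-\xi-F-R\dot r$ and $\xi_j^Tw_j=\eta_j+a_j-\gamma_j$.
\end{proof}

\begin{lemma}\label{diss}
If $F$ is monotone and \eqref{norml} holds, then $\norm{z(t)}\le c\norm{z(0)}$ for all $t\ge0$. Moreover, each of the non-negative functions
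\[
F^Tz,\quad \dot F^T\dot z,\quad h_j(y_j),\quad |\xi_j^Tz_j|,\quad |\xi_j^T\dot z_j|
\]
has integral at most $c\norm{z(0)}^2$ over $[0,\infty)$.
\end{lemma}
\begin{proof}
Monotonicity gives $F^Tz\ge0$ and, through difference quotients, $\dot F^T\dot z\ge0$. Put
\begin{align*}
V&=E+\tfrac{\beta^2}{4}\norm{w}_R^2+\norm{z(0)}^2,\\
\mathcal D&=\dot F^T\dot z+\tfrac{\beta^2}{2}\Big(F^Tz+\textstyle\sum_j(\gamma_j+\eta_j+a_j)\Big).
\end{align*}
Substitute $w=z-r$ on the right of \eqref{id1} and \eqref{id2}. By \eqref{lip} and \eqref{eps}, the terms containing $r$, $\dot r$ or $\ddot r$ are at most $c\epsilon(\norm z+\epsilon)$ in absolute value. Since $\norm z+\norm{z(0)}\le c\sqrt V$ and $\beta_j\ge\beta$,
\[
\dot V\le-\mathcal D+ce^{-\beta t}V .
\]
Gronwall's inequality gives $V\le c\norm{z(0)}^2$, which bounds $z$. Integrating then gives $\int_0^\infty\mathcal D\le c\norm{z(0)}^2$.

By Tonelli's theorem, $\int_0^\infty h_j(y_j)=\int_0^\infty\eta_j$. The last two bounds follow from
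\begin{align*}
\xi_j^Tz_j&=\eta_j+a_j-\gamma_j+\xi_j^Tr_j,\\
\xi_j^T\dot z_j&=\beta_j\big(a_j+h_j(y_j)-\xi_j^Tz_j\big),
\end{align*}
and $|\xi_j^Tr_j|\le ce^{-\beta t}\norm{z(0)}^2$.
\end{proof}

\begin{proposition}\label{strong}
Suppose that for some $\nu>0$
\begin{equation}
(F(z)-F(z'))^T(z-z')\ge\nu\norm{z-z'}_R^2,\quad\forall z,z'. \label{sm}
\end{equation}
Then \eqref{nf} has a unique equilibrium. It is GES with rate $\rho=\min\{\nu,\beta/2\}$, and $C$ depends only on $R$, the $\beta_j$, $\ell$ and $\nu$.
\end{proposition}
\begin{proof}
Existence and uniqueness follow from (F1). Assume \eqref{norml}, and let $c$ depend also on $\nu$. We have $\dot F^T\dot z\ge\nu\norm{\dot z}_R^2$, $\norm{\dot F}\le\ell\norm{\dot z}$ and $\dot z=\dot w+\dot r$. Therefore
\[
(\dot F+R\ddot r)^T\dot w\ge\nu\norm{\dot w}_R^2-c\epsilon(\norm{\dot w}+\epsilon),
\]
and \eqref{id1} gives $\dot E\le-2\rho E+c\epsilon(\sqrt E+\epsilon)$. As $\rho\le\beta/2$, the function $U=e^{2\rho t}E+\norm{z(0)}^2$ satisfies $\dot U\le ce^{-\beta t/2}U$. Hence $U\le c\norm{z(0)}^2$, and
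\[
\norm{\dot z}\le\norm{\dot w}+\norm{\dot r}\le ce^{-\rho t}\norm{z(0)}.
\]
Finally, $\xi^Ty\ge0$ reads $(F+R\dot z)^T(z+\mathcal B^{-1}\dot z)\le0$. So
\[
\nu\norm z_R^2\le F^Tz\le c\norm{\dot z}(\norm z+\norm{\dot z}),
\]
which implies $\norm z\le c\norm{\dot z}$.
\end{proof}

\subsection{Geometry of the Globally Projected Dynamics}
\subsubsection{Splitting the constraint set}
An admissible pair defines the metric $R=(BK)^{-1}$ and splits $\Omega$ into factors, each with its own time constant.

\begin{proposition}\label{split}
Let $(B,K)$ be admissible. In suitable linear coordinates, $\Omega=\R^{N_0}\times\Omega_1\times\dots\times\Omega_p$ and \eqref{gpd} takes the form \eqref{nf}. Here $h_0=0$, $h_j$ is the indicator of $\Omega_j$, and $R$ is the metric $(BK)^{-1}$ in the new coordinates. The numbers $\beta_1,\dots,\beta_p$ are the eigenvalues of $B^T$ on the span of the normal cones, and $\beta_0>0$ is arbitrary.
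\end{proposition}
\begin{proof}
Equation \eqref{gpd} says that $y=z+B^{-1}\dot z$ satisfies $z-KF(z)-y\in\NC(y)$. This vector equals $-K(F(z)+R\dot z)$. Since $K$ preserves normal cones, \eqref{gpd} is equivalent to
\begin{equation}
0\in R\dot z+F(z)+\NC(z+B^{-1}\dot z). \label{pre}
\end{equation}
By (F2), $\Omega$ is the intersection of its tangent half-spaces. At a point of tangency the normal cone is a ray, so the normal is an eigenvector of $B^T$ with a positive eigenvalue. Let $\beta_1,\dots,\beta_p$ be the distinct eigenvalues that occur, and let $\mathcal V_j$ be the span of the normals belonging to $\beta_j$. These subspaces are independent.

Take a basis of $\mathcal V_j$ as the coordinate functionals of block $j$, and complete these to a coordinate system by a block $0$. Each tangent half-space involves a single block $j\ge1$. So $\Omega$ is a product as claimed, and its normal cones span $\bigoplus_j\mathcal V_j$. For $v\in\mathcal V_j$ we have $v^TB^{-1}\dot z=v^T\dot z/\beta_j$, and the normal cone does not depend on block $0$. Writing $z=T\zeta$ and multiplying \eqref{pre} by $T^T$ gives \eqref{nf}, with metric $T^TRT$ and map $T^TF(T\zeta)$.
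\end{proof}
We write $\beta_*=\min_{j\ge1}\beta_j$, with $\beta_*=\infty$ if $\Omega=\R^N$.

\subsubsection{The stable geometries}
\begin{theorem}\label{main}
Let $\Omega\subseteq\R^N$ be closed and convex with nonempty interior. For real $N\times N$ matrices $B,K$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every affine strongly monotone $F$, the solution of \eqref{vi} is a globally asymptotically stable equilibrium of \eqref{gpd}.
\item[(ii)] The pair $(B,K)$ is admissible.
\item[(iii)] For every Lipschitz strongly monotone $F$, the solution of \eqref{vi} is a GES equilibrium of \eqref{gpd}.
\end{enumerate}
In that case, if \eqref{sm} holds with $R=(BK)^{-1}$, the rate can be taken as $\min\{\nu,\beta_*/2\}$.
\end{theorem}
\begin{proof}
Condition \eqref{sm} is preserved by the change of coordinates in Proposition \ref{split}. So (ii) implies (iii), with the stated rate, by Proposition \ref{strong} with $\beta_0=2\nu$. Clearly (iii) implies (i). Assume now (i).

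\emph{Step 1.} Take $F(z)=z-\bar z$ with $\bar z$ interior to $\Omega$. Near $\bar z$ the dynamics is $\dot z=-BK(z-\bar z)$. Hence $-BK$ is Hurwitz, and $B,K$ are invertible.

\emph{Step 2.} Let $\bar z\in\Omega$, $v\in\R^N$ and $F(z)=z-\bar z-v$. The point $\bar z$ solves \eqref{vi} exactly when $v\in\NC(\bar z)$. It is an equilibrium exactly when $Kv\in\NC(\bar z)$. By (i) the solution is the only equilibrium, so $K\NC(\bar z)=\NC(\bar z)$.

\emph{Step 3.} The map $P_\Omega$ is Lipschitz and is the gradient of $\frac12(\norm u^2-\dist(u,\Omega)^2)$. It is therefore differentiable at almost every $u$, with a symmetric derivative $\Pi$. Fix such a $u$ and put $\bar z=P_\Omega(u)$. For a skew-symmetric $J$ take
\[
F(z)=(I+J)(z-\bar z)-K^{-1}(u-\bar z).
\]
This map is strongly monotone, and $\bar z$ solves \eqref{vi} by Step 2. Since $\bar z-KF(\bar z)=u$, the vector field of \eqref{gpd} is differentiable at $\bar z$, with derivative
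\[
B(\Pi-I-\Pi K)-B\Pi KJ .
\]
By (F3) its trace is at most zero. As $J$ can be multiplied by any real number, $\tr(B\Pi KJ)=0$ for all skew-symmetric $J$. Thus $B\Pi K$ is symmetric.

For interior $u$ we have $\Pi=I$. So $BK$ is symmetric, and it is positive definite by Step 1. The same is then true of $S=K^{-T}(BK)K^{-1}=K^{-T}B$. Moreover $S\Pi=K^{-T}(B\Pi K)K^{-1}$ is symmetric. Hence $S$ commutes with $\Pi$ for almost every $u$.

\emph{Step 4.} Let $S=\sum_i\omega_iQ_i$ be the spectral decomposition, with distinct $\omega_i>0$. By Step 3, $Q_i\Pi(I-Q_i)=0$ almost everywhere. So the Lipschitz map $Q_iP_\Omega(u)$ depends only on $Q_iu$. For $v\in\NC(\bar z)$ and every $i$, it follows that
\[
Q_iP_\Omega(\bar z+Sv)=Q_iP_\Omega(\bar z+\omega_iv)=Q_i\bar z .
\]
Thus $Sv\in\NC(\bar z)$. The same argument applies to $S^{-1}$. So $S$ maps each normal cone onto itself, and so does $B^T=SK$.
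\end{proof}

\begin{remark}
No rate above $\min\{\nu,\beta_*\}$ holds for all $F$ satisfying \eqref{sm}. Take $F=\nu R(z-z^*)$. If $z^*$ is interior, the local rate is exactly $\nu$. If $z^*$ is a point of tangency whose normal $v$ belongs to $\beta_*$, then $\theta=v^T(z^*-z)$ satisfies $\dot\theta\ge-\beta_*\theta$.
\end{remark}

\begin{remark}\label{bundle}
The normal cones of $\R^n\times\R^m_{\ge0}$ are generated by negative coordinate vectors of $\lambda$. Writing $B=K^TS$ as above, the admissible pairs are exactly those with
\[
K=\begin{bmatrix}K_0&0\\ \Gamma&\diag(\alpha_i)\end{bmatrix},\quad
S=\begin{bmatrix}S_0&0\\0&\diag(\beta_i/\alpha_i)\end{bmatrix},
\]
where $K_0$ is invertible, $S_0=S_0^T\succ0$ and $\alpha_i,\beta_i>0$. In the bundle picture of \cite{bansode}, the metric on the primal space and the coupling $\Gamma$ are free, while the gains along the fibers must be diagonal. A symmetric $K$ with a nonzero off-diagonal block is never admissible. Such a natural gradient cannot be combined with the Euclidean projection.
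\end{remark}

\subsubsection{Exponential stability of primal-dual dynamics}
We now take the data \eqref{kkt} in \eqref{nf}, with blocks $x,\lambda_1,\dots,\lambda_m$ and $h$ the indicator of $\Omega$. By \eqref{pre} this covers every pair in Remark \ref{bundle}. It also covers natural-gradient dynamics in any constant metric, when the projection is taken in that metric. Let $Z^*=\{x^*\}\times\Lambda^*$ be the set of saddle points, and $\delta(t)=\dist(z(t),Z^*)$.

\begin{theorem}\label{pd}
Let Assumption \ref{a1} hold, and let $R=R^T\succ0$ and $\beta_j>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a2}, the saddle point is GES.
\item[(b)] For any $A$ and any $\delta_0>0$ there are $C,\rho>0$ such that every trajectory with $\delta(0)\le\delta_0$ satisfies $\norm{z(t)-z_\infty}\le Ce^{-\rho t}\delta(0)$ for some $z_\infty\in Z^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
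Normalize as in \eqref{norml} at the saddle point $(x^*,\lambda^*)$ nearest to $z(0)$. Here $c$ may depend on the problem data but not on $z(0)$, and $\norm\cdot_{L^2}$ is the norm of $L^2(0,\infty)$.

The map $F$ is monotone, with $F^Tz\ge\mu\norm x^2$ and $\dot F^T\dot z\ge\mu\norm{\dot x}^2$. Lemma \ref{diss} gives $\delta(t)\le c\delta(0)$ and $\norm x_{L^2}+\norm{\dot x}_{L^2}\le c\delta(0)$. The dual rows of \eqref{xi} are
\[
R_{21}\dot x+R_{22}\dot\lambda-Ax=-\xi_\lambda .
\]
Multiplying by $\dot\lambda^T$ and using Young's inequality,
\[
\norm{\dot\lambda}^2\le c\big(\norm x^2+\norm{\dot x}^2+|\xi_\lambda^T\dot\lambda|\big).
\]
In the primal rows $\xi_x=0$, so $\norm{A^T\lambda}\le c(\norm x+\norm{\dot z})$. Using Lemma \ref{diss} again,
\begin{equation}
\norm x_{L^2}+\norm{\dot z}_{L^2}+\norm{A^T\lambda}_{L^2}\le c\delta(0). \label{l2}
\end{equation}
Under Assumption \ref{a2}, $Z^*$ is a single point and \eqref{l2} gives $\norm\delta_{L^2}\le c\delta(0)$. These bounds hold from any starting time, so Lemma \ref{datko} proves (a).

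For (b), let $\sigma=b-Ax^*$. Then
\[
\Lambda^*=\{v\ge0:\ A^T(v-\lambda^*)=0,\ \sigma^T(v-\lambda^*)=0\}.
\]
Along the trajectory $\lambda^*+y_\lambda\ge0$ and $h(y)=\sigma^Ty_\lambda\ge0$. By (F4),
\[
\dist(\lambda^*+y_\lambda,\Lambda^*)\le c\big(\norm{A^Ty_\lambda}+h(y)\big).
\]
Since $\norm{y_\lambda-\lambda}\le c\norm{\dot z}$, we obtain
\[
\delta\le c\big(\norm x+\norm{\dot z}+\norm{A^T\lambda}+h(y)\big).
\]
By \eqref{lip} and Lemma \ref{diss}, $h(y)\le c\delta(0)$ and $\int_0^\infty h(y)\le c\delta(0)^2$. With \eqref{l2} this gives $\int_0^\infty\delta^2\le c(1+\delta(0))\delta(0)^2$. The same holds from any starting time, and $\delta(t)\le c\delta_0$ throughout. By Lemma \ref{datko}, $\delta$ decays exponentially, with constants depending on $\delta_0$. Finally $\norm{\dot z}\le c\delta$, and integration gives the claim.
\end{proof}

\subsection{Linear-threshold networks}
Let $D=\diag(d_i)$ with $d_i>0$, and consider
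\begin{equation}
\dot x_i=-d_ix_i+\phi_i\big((Wx+u)_i\big),\quad i=1,\dots,n, \label{frn}
\end{equation}
where each activation $\phi_i:\R\to\R$ is nondecreasing and $1$-Lipschitz. This includes \eqref{ltn}. Put $M=D-W$, and suppose that
\begin{equation}
RM+M^TR\succeq2\nu R \label{lds}
\end{equation}
for some positive diagonal $R$. The matrix $W-D$ is called Lyapunov diagonally stable if this is possible with $\nu>0$, and diagonally semistable if it is possible with $\nu=0$.

\begin{theorem}\label{net}
(a) If \eqref{lds} holds with $\nu>0$, then for all $u$ and all activations, \eqref{frn} has a GES equilibrium with rate $\min\{\nu,\frac12\min_id_i\}$.

(b) If \eqref{lds} holds with $\nu=0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The matrix $W-D$ is totally Hurwitz.
\item[(ii)] For all $u$ and all activations, \eqref{frn} has a GES equilibrium, with $C$ and $\rho$ independent of both.
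\item[(iii)] For all $u$, \eqref{ltn} has a globally asymptotically stable equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
By (F5), $\phi_i$ is the proximal map of a proper closed convex function $g_i$. With $y_i=x_i+\dot x_i/d_i$, equation \eqref{frn} reads $d_iy_i=\phi_i((Wx+u)_i)$, that is,
\[
0\in\dot x_i+(Mx-u)_i+\partial g_i(d_iy_i).
\]
Multiplying by $R_{ii}$ gives \eqref{nf} with scalar blocks and
\[
F(x)=R(Mx-u),\quad\beta_i=d_i,\quad h_i(s)=R_{ii}g_i(d_is)/d_i .
\]
Condition \eqref{lds} is \eqref{sm}, so Proposition \ref{strong} proves (a).

In (b), (ii) clearly implies (iii). Assume (iii) and fix an index set $\mathcal I$. Let $d_ix_i^*=\frac12$ on $\mathcal I$ and $x^*_i=0$ elsewhere. Choose $u$ so that $(Wx^*+u)_i$ is $\frac12$ on $\mathcal I$ and $-1$ elsewhere. Then $x^*$ is the equilibrium of \eqref{ltn}. Near it the system is affine and block triangular, with diagonal block $-M_{\mathcal{II}}$. This block is therefore Hurwitz, which gives (i).

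Assume (i). We first show that an equilibrium exists. The principal minors of $M$ are positive. For $\Theta=\diag(\theta_i)$, the determinant of $D-\Theta W=(I-\Theta)D+\Theta M$ is affine in each $\theta_i$ and positive at the vertices of $[0,1]^n$. So $D-\Theta W$ has a uniformly bounded inverse on this cube. By (a), the network with weights $W-sI$, $s>0$, has an equilibrium $x^s$. Writing $\phi_i(v)=\phi_i(0)+\theta_iv$ at this equilibrium, with $\theta_i\in[0,1]$, gives
\[
(D-\Theta W+s\Theta)x^s=\phi(0)+\Theta u .
\]
Hence $x^s$ stays bounded as $s\to0$, and any limit point is an equilibrium $x^*$ of \eqref{frn}.

Normalize at $x^*$, so that $z=x-x^*$ and $\xi=-R(\dot z+Mz)$. By Lemma \ref{diss}, $\norm{z(t)}\le c\norm{z(0)}$, and
\[
\mathcal J=z^TRMz+\textstyle\sum_i|z_i(\dot z+Mz)_i|
\]
satisfies $\int_0^\infty\mathcal J\le c\norm{z(0)}^2$. We claim that there is $\kappa>0$, independent of $u$, of the activations and of the trajectory, such that
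\begin{equation}
\textstyle\int_t^{t+1}\mathcal J\ge\kappa\norm{z(t)}^2,\quad\forall t\ge0. \label{obs}
\end{equation}
Otherwise, shifting time and dividing by $\norm{z(t)}$ gives curves on $[0,1]$ with $\norm{z(0)}=1$ and $\int_0^1\mathcal J\to0$. By \eqref{lip} they satisfy $\norm{\dot z}+\norm{\ddot z}\le c\norm z$ with a common $c$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to a curve with $\norm{z(0)}=1$ and $\mathcal J\equiv0$.

Choose a time at which this curve has the largest number of nonzero entries, and let $\mathcal I\ne\emptyset$ be their indices. By continuity the support equals $\mathcal I$ on an interval. There $\mathcal J=0$ gives $\dot z_{\mathcal I}=-M_{\mathcal{II}}z_{\mathcal I}$ and $\frac d{dt}\norm z_R^2=-2z^TRMz=0$. By analyticity, this linear equation then has a nonzero solution of constant norm for all time. That contradicts (i) and proves \eqref{obs}.

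Integrating \eqref{obs} over $t\ge0$ gives $\kappa\int_0^\infty\norm z^2\le c\norm{z(0)}^2$. The same holds from any starting time, and Lemma \ref{datko} yields (ii).
\end{proof}

Diagonal stability is also necessary if stability must persist when each weight $W_{ij}$ is multiplied by the cosine between two unit vectors attached to $i$ and $j$.

\begin{corollary}
The matrix $W-D$ is Lyapunov diagonally stable if and only if \eqref{ltn}, with the entrywise product $W\circ\Sigma$ in place of $W$, has a GES equilibrium for every $u$ and every $\Sigma=\Sigma^T\succeq0$ with unit diagonal.
\end{corollary}
\begin{proof}
We have $D-W\circ\Sigma=M\circ\Sigma$. By the Schur product theorem, \eqref{lds} passes from $M$ to $M\circ\Sigma$, and Theorem \ref{net}(a) applies. Conversely, the proof that (iii) implies (i) did not use \eqref{lds}. So all principal minors of every $M\circ\Sigma$ are positive, and (F6) applies.
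\end{proof}

\section{Examples}\label{ex}
The first example shows that the stable dynamics need not be nonexpansive in any metric. Minimize $x^2/(2\alpha)$ subject to $x\le0$, with $B=I$ and $K=\alpha I$:
\[
\dot x=-x-\alpha\lambda,\quad\dot\lambda=\max\{\lambda+\alpha x,0\}-\lambda .
\]
The origin is GES by Theorem \ref{pd}. On the two sides of the line $\lambda+\alpha x=0$ the Jacobians are
\[
J_+=\begin{bmatrix}-1&-\alpha\\ \alpha&0\end{bmatrix},\quad
J_-=\begin{bmatrix}-1&-\alpha\\0&-1\end{bmatrix}.
\]
If the flow were nonexpansive in a norm, so would be $e^{tJ_\pm}$ for small $t$, and hence for all $t\ge0$. But as $\alpha\to\infty$,
\[
e^{3J_-/\alpha}e^{\pi J_+/(2\alpha)}\to\begin{bmatrix}-3&-1\\1&0\end{bmatrix},
\]
whose spectral radius is $(3+\sqrt5)/2$. So no such norm exists for large $\alpha$. No continuous Riemannian metric works either: the flow is positively homogeneous, and rescaling at the origin would produce a norm.

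The second example shows the effect of an inadmissible gain. Keep the same objective and $K$, use the constraint $x\le1$, and take $B=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$. Then $BK$ is symmetric positive definite and the saddle point $0$ is the only equilibrium. The Jacobian there is $BJ_-$, with trace $\alpha-4$. The saddle point is unstable for $\alpha>4$.

The third example lies beyond diagonal stability. Consider the inhibitory ring
\[
\dot x_i=-d_ix_i+\phi_i(u_i-2d_ix_{i+1}),\quad i\in\mathbb Z/3\mathbb Z .
\]
With $R=D^{-1}$, every entry of $RM+M^TR$ equals $2$, so \eqref{lds} holds with $\nu=0$. No diagonal $R$ gives $\nu>0$, because $D^{-1}M$ has the eigenvalues $\pm\mathrm i\sqrt3$. The proper principal submatrices of $-M$ are triangular and Hurwitz. The characteristic polynomial of $-M$ is $\prod_i(s+d_i)+8d_1d_2d_3$, which is Hurwitz exactly when $(\sum_id_i)(\sum_id_i^{-1})>9$. By Theorem \ref{net}(b), the ring is GES for all inputs and activations if and only if the $d_i$ are not all equal.

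\section{Conclusions and discussion}
We characterized the constant geometries in which globally projected dynamics solves every strongly monotone variational inequality. In these geometries each factor of the constraint set may have its own time constant, and no step size has to be small. The same energy estimate gave global exponential stability of projected primal-dual dynamics without augmentation, and of diagonally stable linear-threshold networks.

The classification does not cover matrices $B$ and $K$ that depend on the state, as the metric of \cite{bansode} does for nonlinear constraints. The rate in Theorem \ref{net}(b) comes from compactness and is not explicit.

\section*{Appendix}
\noindent\textbf{(F1)} \cite{bc} The proximal map of a proper closed convex function $h$, taken in any inner product, is everywhere defined and nonexpansive in that inner product. If $F:\R^N\to\R^N$ is Lipschitz and strongly monotone, then $F+\partial h$ has exactly one zero.

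\smallskip\noindent\textbf{(F2)} \cite[Theorem 18.8]{rock} A closed convex set with nonempty interior is the intersection of its tangent half-spaces. A supporting half-space is tangent if its boundary is the unique supporting hyperplane at some point of the set.

\smallskip\noindent\textbf{(F3)} \cite[Chapter 13]{cl} If a Lipschitz vector field is differentiable at a Lyapunov stable equilibrium, then its derivative there has no eigenvalue with positive real part.

\smallskip\noindent\textbf{(F4)} \cite{hoffman} For a consistent system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of the constraint violation.

\smallskip\noindent\textbf{(F5)} \cite[Chapter 24]{bc} Every nondecreasing $1$-Lipschitz function $\R\to\R$ is the proximal map $(I+\partial g)^{-1}$ of a proper closed convex function $g$.

\smallskip\noindent\textbf{(F6)} \cite{kraai} If all principal minors of $M\circ\Sigma$ are positive for every $\Sigma=\Sigma^T\succeq0$ with unit diagonal, then $RM+M^TR\succ0$ for some positive diagonal $R$.

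\smallskip
The last lemma is a standard argument going back to \cite{datko}.

\begin{lemma}\label{datko}
Let $\delta:[0,\infty)\to[0,\infty)$ be continuous. Suppose that $\delta(t)\le c_1\delta(s)$ for all $t\ge s$, and $\int_s^\infty\delta^2\le c_2\delta(s)^2$ for all $s$, where $c_1,c_2>0$. Then $\delta(t)\le2c_12^{-t/\tau}\delta(0)$ with $\tau=4c_1^2c_2$.
\end{lemma}
\begin{proof}
We have $\tau\delta(s+\tau)^2\le c_1^2\int_s^{s+\tau}\delta^2\le c_1^2c_2\delta(s)^2$, so $\delta(s+\tau)\le\delta(s)/2$. Iterate this, and use the first hypothesis between consecutive multiples of $\tau$.
\end{proof}

\end{document}
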